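# Sharp Limits on Approximating an Invariant Distribution by an Estimated Mixture

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Local minimax bound, Markov chain, Minorization condition, Regeneration, Split chain, Total variation

**Abstract**

Consider a positive Harris recurrent Markov chain with a one-step minorization condition and an unbounded tour length $\tau$. Hobert, Jones and Robert approximate its invariant distribution $\pi$ by a mixture $\hat\pi$ whose weights are estimated from $m$ tours, and they bound the error of one draw. We ask how many draws such an approximation can supply, and whether other weights would do better.

When $\tau$ has a rapidly varying tail, such as a geometric one, we show that $N$ draws from the estimated weights have joint total variation error $2\Phi(\frac12\sqrt{NM/L})-1+o_P(1)$, uniformly in $N$. Here $L$ is the total length of the tours and $M$ is the length of the longest. This bounds the error of $N$ draws from $\hat\pi$, with equality for some chains. In the local minimax sense, no estimator of the weights improves on it, even in the constant. For arbitrary tails we find the local minimax error of the weights for all $m$ and $N$, up to a factor free of $m$ and $N$. We also show that, for every chain as above, $\hat\pi$ is $\sqrt m$-consistent if and only if $\sum_t\sqrt{\Pr(\tau\ge t)}<\infty$.

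## 1 Introduction

Let $\pi$ be the invariant distribution of a positive Harris recurrent Markov chain that satisfies a one-step minorization condition. The chain then breaks into independent tours. Let $\tau$ denote the length of a tour, which we assume to be unbounded. We can write

$$\pi=\sum_{t\ge1}p_tQ_t,\qquad p_t=\frac{\Pr(\tau\ge t)}{\mathrm E\tau},\tag{1}$$

where each $Q_t$ can be sampled by running the chain (Asmussen, Glynn and Thorisson; 1992; Hobert and Robert; 2004). Hobert, Jones and Robert (2003), hereafter HJR, replace the weights by their empirical versions $\hat p_t$ from $m$ tours. Their approximation $\hat\pi=\sum_t\hat p_tQ_t$ is strongly consistent in total variation. If $\mathrm E\tau^{2+\varepsilon}<\infty$, its error is $O_P(m^{-1/2})$, and they choose $m$ by means of a pilot sample and a Brownian bridge simulation.

This guarantee concerns one draw. The attraction of $\hat\pi$, however, is that it is built once and sampled many times; HJR take $5\times10^4$ draws in their examples. Combined with a union bound, their result justifies treating $N$ draws from $\hat\pi$ as a sample from $\pi$ only when $N=o(\sqrt m)$.

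Our main result identifies how many draws the estimated weights can support. Let $L$ be the total length of the $m$ tours and $M$ the length of the longest. If the tail of $\tau$ is rapidly varying, then uniformly in $N$,

$$\|\hat\pi^{\otimes N}-\pi^{\otimes N}\|\le\|\hat p^{\otimes N}-p^{\otimes N}\|=2\Phi\Big(\tfrac12\sqrt{NM/L}\Big)-1+o_P(1).$$

The right side involves no unknown parameter. For geometric tails it raises the admissible order of $N$ from $\sqrt m$ to $m/\log m$. The inequality is an equality for suitable chains. We prove that every other estimator of the weights has at least this error along some sequence of tour length distributions converging to the true one.

We then remove the tail condition and obtain matching upper and lower bounds for all $m$ and $N$, though without the sharp constant.

Finally, since the $Q_t$ usually overlap, one might hope that errors in the weights cancel, so that $\hat\pi$ needs a much weaker moment condition than $\hat p$ does. We show that this never happens. For every chain in our setting, $\sum_t\sqrt{\Pr(\tau\ge t)}<\infty$ is necessary and sufficient for $\sqrt m$-consistency of $\hat\pi$.

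The closest earlier results concern the $L_1$-Wasserstein distance between the empirical and true laws of $\tau$, which HJR use as an upper bound. Del Barrio, Giné and Matrán (1999) show that the same summability condition governs its $\sqrt m$ rate, and Bobkov and Ledoux (2019) find the order of its mean. These results give no lower bound for $\hat\pi$ and do not treat repeated draws. Jerison (2026) uses empirical tour length tails to bound the error of a different object, the empirical distribution function of the chain.

The ratio of a maximum to a sum appears as an importance sampling diagnostic in Chatterjee and Diaconis (2018), and its reciprocal as an effective sample size in Huggins and Roy (2019). Our criterion resembles that of sample amplification (Axelrod, Garg, Han, Sharan and Valiant; 2022), except that, like HJR, we measure the error conditionally on the estimate. Exact samplers based on (1), such as those of Flegal and Herbei (2012) and Lee, Doucet and Łatuszyński (2014), use known quantitative bounds on the chain instead of estimated weights. Our lower bounds do not apply to them.

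Section 2 fixes notation. The sharp result is in Section 3, and general tails are treated in Section 4. Section 5 gives the bounds that hold for every chain, and Section 6 applies them to the independence sampler studied by HJR. Proofs are in the appendices.

## 2 Tours and Estimated Mixtures

Let $P$ be a $\pi$-irreducible, positive Harris recurrent kernel with $P(x,\cdot)\ge s(x)\nu(\cdot)$, where $\nu$ is a probability measure and $\pi(s)>0$. In the split chain of Nummelin (1984), each $X_t$ is accompanied by $\delta_t\sim\mathrm{Ber}(s(X_t))$, and $X_{t+1}\sim\nu$ when $\delta_t=1$. Start with $X_1\sim\nu$ and put $\tau=\min\{t\ge1:\delta_t=1\}$. Then (1) holds with $Q_t=\Pr(X_t\in\cdot\mid\tau\ge t)$.

Write $F$ for the law of $\tau$, and set

$$f_t=\Pr(\tau=t),\qquad S_t=\Pr(\tau\ge t),\qquad \mu=\mathrm E\tau=\sum_tS_t<\infty .$$

We assume throughout that $S_t>0$ for all $t$. Given iid lengths $\tau_1,\dots,\tau_m$, let $\hat S_t$ be the fraction that are at least $t$. Put $L=\sum_i\tau_i$, $M=\max_i\tau_i$ and $\bar\tau=L/m$. The HJR weights are $\hat p_t=\hat S_t/\bar\tau$.

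An *estimator* $\tilde p$ is any mass function on $\mathbb N$ computed from $\tau_1,\dots,\tau_m$, possibly with randomization. It defines the mixture $\tilde\pi=\sum_t\tilde p_tQ_t$. Total variation distance $\|\cdot\|$ is the supremum over events. The error of $N$ draws is measured by $D_N(p,q)=\|p^{\otimes N}-q^{\otimes N}\|$, which is nondecreasing in $N$. Since both mixtures use the same components,

$$D_N(\tilde\pi,\pi)\le D_N(\tilde p,p).\tag{2}$$

For each $F$ there is a chain for which (2) is an equality. Its states are the pairs $(t,n)$ with $1\le t\le n$ and $f_n>0$. It moves from $(t,n)$ to $(t+1,n)$ when $t<n$, and regenerates from $(n,n)$ to $(1,n')$ with $n'\sim F$. Here the $Q_t$ have disjoint supports, and a tour reveals nothing beyond its length. Thus lower bounds for the weights are worst-case lower bounds for the mixture, even if the estimator may inspect whole tours.

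For another law $G$ on $\mathbb N$ with finite mean, write $S^G$ and $p^G$ for its tails and weights, and put

$$\rho(G)=\sup_t|S^G_t/S_t-1|.$$

Our minimax bounds use only laws with $\rho(G)$ small, and they hold even if the estimator is told $F$.

## 3 The Number of Draws That $\hat\pi$ Can Supply

The tail of $\tau$ is *rapidly varying* if

$$S_{\lceil\lambda t\rceil}/S_t\to0\quad\text{as }t\to\infty,\text{ for every }\lambda>1.\tag{3}$$

This holds whenever $-\log S_t\sim ct^a$ with $a,c>0$. Define $\Lambda(x)=2\Phi(\sqrt x/2)-1$, where $\Phi$ is the standard normal distribution function.

**Theorem 1.** *Assume (3), and let $m\to\infty$.*

*(i) Suppose that the $m$ tour lengths have law $G_m$, where $\rho(G_m)\to0$; for instance, $G_m=F$. Then*

$$\sup_{N\ge1}\big|D_N(\hat p,p^{G_m})-\Lambda(NM/L)\big|\to0\quad\text{in probability.}$$

*(ii) For every sequence of estimators $\tilde p$, there are laws $G_m$ with $\rho(G_m)\to0$ such that, for all $\varepsilon>0$,*

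$$\Pr\nolimits_{G_m}\big[D_N(\tilde p,p^{G_m})\ge\Lambda(NM/L)-\varepsilon\ \text{ for all }N\ge1\big]\to1 .$$

*Proof.* See Appendix A. □

Because (i) is uniform, $N$ may be chosen after seeing the tours. Fix $\gamma\in(0,1)$ and let $z=\Phi^{-1}((1+\gamma)/2)$. Under (3), any choice

$$N\le4z^2\,L/M$$

gives $D_N(\hat\pi,\pi)\le\gamma+o_P(1)$. For $\gamma=0.25$ this allows about $0.41\,L/M$ draws. Part (ii) shows that no choice of weights can increase the constant $4z^2$ while remaining valid for all chains with tour length distributions near $F$.

**Remark 1.** *HJR ask whether the limit law of their error bound is dominated by a single distribution, which could be tabulated and would make the pilot sample unnecessary. Scaling rules this out: replacing $\tau$ by $k\tau$ multiplies their limiting variable by $k$. For many draws, however, Theorem 1 supplies a rule with both of the desired features. Like their rule, it is asymptotic and is not a finite-sample confidence statement.*

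## 4 Arbitrary Tour Length Distributions

We now drop (3). Let $\omega(u)=\min\{u,\sqrt{u/m}\}$ and define

$$\Delta(m,N)=\min\Big\{1,\ \inf_{K\in\{0,1,\dots\}}\Big[\sqrt{\frac{NK}{m\mu}}+\frac N\mu\sum_{t>K}\omega(S_t)\Big]\Big\}.$$

The two terms reflect the fact that errors in frequently drawn components accumulate like $\sqrt N$, while errors in rarely drawn components accumulate like $N$.

**Theorem 2.** *(i) For all $m$ and $N$, we have $\mathrm E\,D_N(\hat p,p)\le8\Delta(m,N)$.*

*(ii) For each $\varepsilon\in(0,1/2]$ there is $c=c(F,\varepsilon)>0$ such that, for all $m$, all $N$ and every estimator $\tilde p$,*

$$\sup_{G:\ \rho(G)\le\varepsilon}\mathrm E_G\,D_N(\tilde p,p^G)\ge c\,\Delta(m,N).$$

*Proof.* See Appendix B. □

Replacing $F$ by a law with $\rho(G)\le1/2$ increases $\Delta$ by at most a factor of 3. Hence $\Delta$ is the local minimax rate, and $\hat p$ attains it for all $N$ at once.

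For one draw, the Cauchy–Schwarz inequality shows that $K=0$ is optimal, so

$$\Delta(m,1)=\Omega_m/\mu,\qquad\text{where }\ \Omega_m=\sum_t\omega(S_t).$$

For many draws, put $y=(N/\mu)\sum_t\min\{S_t,1/m\}$. Then $\min\{1,y\}\le\Delta\le2\sqrt y$. The first inequality follows from $\min\{u,1/m\}\le\omega(u)$, and the second from taking $K=\max\{t:S_t\ge1/m\}$. Moreover, $\mathrm EM=\sum_t[1-(1-S_t)^m]$ is within a factor of 2 of $\sum_t\min\{1,mS_t\}$. Consequently,

$$\Delta(m,N)\to0\quad\text{if and only if}\quad N\,\mathrm EM/\mathrm EL\to0 .\tag{4}$$

So, with no tail condition, the threshold for $N$ is the expected total length divided by the expected length of the longest tour.

## 5 Lower Bounds for Every Chain

The lower bounds so far apply to $\pi$ when little is lost in (2). The next theorem makes no assumption about the overlap of the $Q_t$. Let $J=\sum_t\sqrt{S_t}$.

**Theorem 3.** *Consider any chain and minorization as in Section 2, and let $m\to\infty$.*

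*(i) If $J=\infty$, then $\sqrt m\,\|\hat\pi-\pi\|\to\infty$ in probability. Furthermore, there is an absolute constant $c_0>0$ such that, for all large $m$,*

$$c_0\,\Omega_m/\mu\le\mathrm E\|\hat\pi-\pi\|\le8\,\Omega_m/\mu .$$

*If $J<\infty$, then $\sqrt m\,\|\hat\pi-\pi\|$ is bounded in probability.*

*(ii) Suppose that $\inf_tS_{2t}/S_t>0$. Then, in probability, $D_N(\hat\pi,\pi)\to0$ if $N\,\mathrm EM/\mathrm EL\to0$, and $D_N(\hat\pi,\pi)\to1$ if $N\,\mathrm EM/\mathrm EL\to\infty$.*

*Proof.* See Appendix C. □

The proof tests a draw by running the chain from it until the next regeneration. Under either $\pi$ or $\hat\pi$, the law of this waiting time depends on the chain only through $F$.

Some tail condition is needed in (ii). The following bound shows that overlap can help when the tail is light.

**Proposition 1.** *If $P$ is reversible and $\nu(dx)\propto s(x)\pi(dx)$, then*

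$$\mathrm E\big[D_N(\hat\pi,\pi)^2\big]\le\frac{8N}{m\mu}\sum_t\frac{S_{2t-1}}{S_t}.$$

*Proof.* See Appendix D. □

If $-\log S_t\sim ct$, the series converges, so for these chains $N=o(m)$ suffices. By Theorem 1, another chain with the same $F$ requires $N=o(m/\log m)$. The tour lengths alone cannot tell the two apart.

## 6 The Independence Sampler

HJR illustrate their method with an Exp(1) target and an independence sampler with proposal density $q(x)=\theta e^{-\theta x}$. Let $w=\pi/q$ and fix $a>0$. Their minorization, due to Mykland, Tierney and Yu (1995), is

$$s(x)=Z\min\{1,a/w(x)\},\qquad\nu(dy)=Z^{-1}q(y)\min\{1,w(y)/a\}\,dy,$$

where $Z$ normalizes $\nu$.

**Proposition 2.** *For $\theta>1$, this sampler has $S_t\asymp t^{-\theta/(\theta-1)}$.*

*Proof.* See Appendix E. □

It follows that $\mathrm EM\asymp m^{1-1/\theta}$, and Theorems 2 and 3 give Table 1. Its entries describe $\hat\pi$ itself.

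Table 1: Accuracy of $\hat\pi$ for the independence sampler

| | $\mathrm E\lVert\hat\pi-\pi\rVert$ | Threshold for $N$ |
|---|---|---|
| $1<\theta<2$ | $O(m^{-1/2})$ | $m^{1/\theta}$ |
| $\theta=2$ | $\asymp m^{-1/2}\log m$ | $m^{1/2}$ |
| $\theta>2$ | $\asymp m^{-1/\theta}$ | $m^{1/\theta}$ |

To achieve accuracy $\gamma$, HJR take $m=4c^2/\gamma^2$, with $c$ computed from a pilot sample. Suppose that $\theta\ge2$, which includes their choice $\theta=2.5$. Then $J=\infty$. By Theorem 3(i), for any fixed $c>0$, the probability that this rule achieves $\|\hat\pi-\pi\|<\gamma$ tends to zero as $\gamma\to0$.

# Appendices

We write $p(\xi)=\sum_tp_t\xi_t$, and $|\cdot|_1$, $|\cdot|_2$ for the sequence norms. Let $H(p,q)=|\sqrt p-\sqrt q|_2$ be the Hellinger distance. We use the standard inequalities

$$1-e^{-NH^2/2}\le D_N\le\sqrt N\,H,\qquad D_N\le ND_1 .\tag{5}$$

If $p$ and $q$ are the normalizations of nonnegative sequences $a$ and $a'$, the triangle inequality gives

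$$H(p,q)\le2\,|a|_1^{-1/2}\,|\sqrt a-\sqrt{a'}|_2,\qquad\|p-q\|\le|a-a'|_1/|a|_1 .\tag{6}$$

Both displays also hold for densities. Finally, since $m\hat S_t$ is binomial,

$$\mathrm E|\hat S_t-S_t|\le2\omega(S_t),\qquad\mathrm E\Big(\sqrt{\hat S_t}-\sqrt{S_t}\Big)^2\le\min\{1/m,2S_t\}.\tag{7}$$

## A Proof of Theorem 1

By (3), $S_{2t}\le S_t/8$ for large $t$. Summing over dyadic blocks shows that $J<\infty$ and that $\sum_{t\ge k}S_t\le2kS_k$ for large $k$. Apply the latter bound at $\lceil\lambda k\rceil$, bound the earlier terms by $S_k$, and let $\lambda\downarrow1$. This gives

$$\sum_{t\ge k}S_t=o(kS_k).\tag{8}$$

Let $b=\max\{t:S_t\ge1/m\}$, so that $b\to\infty$ and $b/m\to0$. By (3), $mS_{\lceil\lambda b\rceil}$ tends to $\infty$ for $\lambda<1$ and to 0 for $\lambda>1$. We can therefore choose $n=n_m\le b$ with $n/b\to1$ and $mS_n\to\infty$. The same limits, together with (7), show that under any $G_m$ with $\rho(G_m)\to0$,

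$$M/b\to1\quad\text{and}\quad L/(m\mu)\to1\qquad\text{in probability.}\tag{9}$$

Fix $x\in(0,\infty)$ and, for now, take $N=\lceil xm\mu/b\rceil$. Then $N\to\infty$ and $N/m\to0$.

**Lemma 1.** *Let $\bar p>0$ and $q$ be nonrandom mass functions depending on $m$, and put $\xi=q/\bar p-1$. Suppose that $\sup_t|\xi_t|\to0$ and $N\bar p(\xi^2)\to y\in(0,\infty)$. Then $D_N(q,\bar p)\to\Lambda(y)$.*

*Let $r$ be a third such mass function, and put $v=\sqrt N(\sqrt r-\sqrt{\bar p})$. If $|v|_2$ is bounded and $\sum_tv_t\sqrt{N\bar p_t}\,\xi_t\to0$, then $\liminf D_N(q,r)\ge\Lambda(y)$.*

*Proof.* Let $W=\sum_{i\le N}\xi_{T_i}$, where $T_1,\dots,T_N$ are the draws. Since $\bar p(\xi)=0$,

$$Nr(\xi)=2\sum_tv_t\sqrt{N\bar p_t}\,\xi_t+\sum_tv_t^2\xi_t\to0,\qquad Nr(\xi^2)=\big|(\sqrt{N\bar p}+v)\xi\big|_2^2\to y .$$

Also $Nq(\xi)\to y$ and $Nq(\xi^2)\to y$. By Lindeberg's theorem, $W$ converges in law to $\mathrm N(0,y)$ under $r$ and to $\mathrm N(y,y)$ under $q$. The event $\{W>y/2\}$ proves the second assertion.

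Under $\bar p$, which is the case $v=0$, the log likelihood ratio of $q^{\otimes N}$ to $\bar p^{\otimes N}$ is $W-y/2+o_P(1)$. Hence, with $Z$ standard normal,

$$D_N(q,\bar p)\to\mathrm E\big(1-e^{\sqrt yZ-y/2}\big)_+=\Lambda(y).\qquad\square$$

Partition $\mathbb N$ into the cells $\{1\},\dots,\{n-1\},[n,\infty)$. Let $\bar G=\bar G_m$ be nonrandom laws with $\rho(\bar G)\to0$, having tails $\bar S$, mean $\bar\mu$ and weights $\bar p$. Let $A=am$ for a fixed $a>0$. We consider a random law $\Gamma$ that is proportional to $\bar G$ within each cell and whose cell masses are either

- multinomial proportions from $A$ trials, with the cell probabilities of $\bar G$; or
- Dirichlet, with parameters $A$ times those probabilities (null cells get mass zero).

The first case will describe the data, and the second a prior and its posterior.

**Lemma 2.** *In either case, $\mathrm E\rho(\Gamma)\to0$. Put $\xi=p^\Gamma/\bar p-1$. For any nonrandom sequences $v$, depending on $m$, with $|v|_2$ bounded, we have in probability*

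$$\sup_t|\xi_t|\to0,\qquad N\bar p(\xi^2)\to x/a,\qquad\sum_tv_t\sqrt{N\bar p_t}\,\xi_t\to0 .$$

*Proof.* Let $U_t=S^\Gamma_t/\bar S_t$. This is a martingale in $t$, by binomial thinning in the first case and by independence of the beta ratios $S^\Gamma_{t+1}/S^\Gamma_t$ in the second. It starts at 1, is constant from $n$ onward, and satisfies $\mathrm{Var}\,U_t\le1/(A\bar S_{\min(t,n)})$. Doob's inequality gives

$$\mathrm E\sup_t(U_t-1)^2\le4/(A\bar S_n)\to0 .$$

This proves the claims about $\rho(\Gamma)$ and $\sup_t|\xi_t|$.

Put $Z_t=\sqrt{A\bar S_t}\,(U_t-1)$. Then $\mathrm EZ_t^2\le1$. By the martingale property and (8),

$$0\le\mathrm{Cov}(Z_k,Z_t)\le\sqrt{\bar S_t/\bar S_k}\quad(k\le t),\qquad\mathrm E\sum_{t>n}Z_t^2\le\sum_{t>n}\bar S_t/\bar S_n=o(n).\tag{10}$$

We claim that $n^{-1}\sum_{t\le n}Z_t^2\to1$ in probability. Fix $0<u<u'<1$, and let $k=\lceil un\rceil$ and $t=\lceil u'n\rceil$. Then $\bar S_k\to0$, $\bar S_t/\bar S_k\to0$ and $A\bar S_t\to\infty$. It follows that $(Z_k,Z_t)$ converges in law to a pair of independent standard normals. In the multinomial case this is Lindeberg's theorem. In the Dirichlet case it follows by writing $S^\Gamma_t=\gamma(A\bar S_t)/\gamma(A)$ for a standard gamma process $\gamma$.

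Now, for fixed $C$,

$$\frac1n\sum_{t\le n}\min\{Z_t^2,C\}=\int_0^1\min\{Z^2_{\lceil un\rceil},C\}\,du .$$

By bounded convergence of its first two moments, this tends in $L^2$ to $\mathrm E\min\{Z^2,C\}$, with $Z$ standard normal. The part removed by truncation has mean at most $1-\mathrm E\min\{Z^2,C\}+o(1)$. Letting $C\to\infty$ proves the claim.

Next, the Cauchy–Schwarz inequality, (10) and (8) give

$$\mathrm{Var}\Big(\sum_{t\le n}v_tZ_t\Big)\le|v|_2^2\Big(2\sum_{k\le n}\sum_{t\ge k}\bar S_t/\bar S_k\Big)^{1/2}=o(n).$$

Using (10) for the terms $t>n$, we conclude that $|Z|_2^2/n\to1$ and $n^{-1/2}\sum_tv_tZ_t\to0$ in probability.

It remains to normalize. Let $\kappa=\bar p(U)-1$. Then $\mathrm E|\kappa|\le\bar\mu^{-1}\sum_t\sqrt{\bar S_t/A}=O(m^{-1/2})$, so $\sqrt N\kappa\to0$ in probability. We have

$$(1+\kappa)\sqrt{N\bar p_t}\,\xi_t=\sqrt{N/(A\bar\mu)}\,Z_t-\sqrt N\kappa\sqrt{\bar p_t}.$$

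The last term vanishes in $\ell^2$ norm, and $N/(A\bar\mu)\sim x/(an)$. The two remaining assertions follow. □

*Proof of (i).* Take $\bar G=G_m$ and $a=1$, and build $\Gamma$ from the observed cell frequencies. By Lemmas 1 and 2, $D_N(p^\Gamma,p^{G_m})\to\Lambda(x)$ in probability. The tails $S^\Gamma_t$ and $\hat S_t$ agree for $t\le n$. By (7), (8) and (10),

$$\mathrm E\big|\sqrt{\hat S}-\sqrt{S^\Gamma}\big|_2^2\le\frac{2(b-n)}m+4\sum_{t>b}\bar S_t+\frac2m\,\mathrm E\sum_{t>n}Z_t^2=o(b/m).$$

So $D_N(\hat p,p^\Gamma)\to0$ in probability by (5) and (6), and hence $D_N(\hat p,p^{G_m})\to\Lambda(x)$.

Now $D_N$ is monotone in $N$, and $\Lambda$ increases continuously from 0 to 1. Using a finite grid of values of $x$, we obtain

$$\sup_N\big|D_N(\hat p,p^{G_m})-\Lambda(Nb/(m\mu))\big|\to0\quad\text{in probability.}$$

Since $\sup_x|\Lambda(cx)-\Lambda(x)|\to0$ as $c\to1$, (9) completes the proof.

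*Proof of (ii).* We first record a consequence of the lemmas. For any nonrandom mass functions $r=r_m$ and any $\varepsilon>0$,

$$\Pr\big[D_N(p^\Gamma,r)<\Lambda(x/a)-\varepsilon\big]\to0 .\tag{11}$$

To see this, pass to a subsequence along which $\sqrt NH(r,\bar p)$ is bounded or tends to infinity. In the first case, apply Lemmas 1 and 2. In the second, note that $NH(p^\Gamma,\bar p)^2\le N\bar p(\xi^2)=O_P(1)$. Thus $\sqrt NH(p^\Gamma,r)\to\infty$, and $D_N(p^\Gamma,r)\to1$ by (5).

Fix $\eta>0$. As a prior for $G$, use the Dirichlet version of $\Gamma$ with $\bar G=F$ and $a=\eta$. Given $G$, draw the $m$ lengths from $G$. By conjugacy, the posterior is again of this form, with $a=1+\eta$ and with $\bar G$ equal to the posterior mean of $G$. Jensen's inequality and Lemma 2 give $\mathrm E\rho(\bar G)\le\mathrm E\rho(G)\to0$.

Given the data and the estimator's randomization, $\bar G$ and $\tilde p$ are nonrandom. Since (11) holds for all nonrandom sequences $\bar G$ and $r$ with $\rho(\bar G)\to0$, we may apply it conditionally and use bounded convergence. Under the joint law of $G$ and the data, this gives

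$$\Pr\big[D_N(\tilde p,p^G)<\Lambda(x/(1+\eta))-\varepsilon\big]\to0 .$$

Given $\varepsilon>0$, choose $\eta$ small and use a finite grid of $x$ as before. With joint probability tending to 1,

$$\rho(G)\le\varepsilon\quad\text{and}\quad D_N(\tilde p,p^G)\ge\Lambda(Nb/(m\mu))-\varepsilon\ \text{ for all }N .$$

Hence there are nonrandom values $G_m$ of $G$ under which this event has probability tending to 1. Let $\varepsilon=\varepsilon_m\to0$ slowly and apply (9). □

## B Proof of Theorem 2

*Proof of (i).* Fix $K$. Let $a=(\hat S_1,\dots,\hat S_K,S_{K+1},S_{K+2},\dots)$, and put $q=a/|a|_1$. By (5)–(7),

$$D_N(q,p)\le V:=2\sqrt{N/\mu}\,|\sqrt a-\sqrt S|_2,\qquad\mathrm EV\le2\sqrt{NK/(m\mu)} .$$

If $|a|_1<\mu/4$, then $V\ge1$. Otherwise (5) and (6) give $D_N(\hat p,q)\le(4N/\mu)\sum_{t>K}|\hat S_t-S_t|$. In both cases,

$$D_N(\hat p,p)\le V+\frac{4N}\mu\sum_{t>K}|\hat S_t-S_t| .$$

Take expectations, use (7), and minimize over $K$. □

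For (ii) we need a lower bound on the distance between products. General two-sided estimates are given by Avital, Kontorovich, Vershynin and Zou (2026). The following elementary bound is enough here.

**Lemma 3.** *If $|\zeta|\le1$, $Np(\zeta^2)\le1/4$ and $Nq(\zeta^2)\le1/4$, then $D_N(p,q)\ge\beta/4$, where $\beta=\min\{1/4,N|p(\zeta)-q(\zeta)|\}$.*

*Proof.* For $\lambda\in[0,1]$, let $z_p=p\big(\sqrt{1-\lambda^2\zeta^2}+i\lambda\zeta\big)$, and define $z_q$ likewise. The integrand has modulus 1, so $|z_p^N-z_q^N|\le2D_N(p,q)$. Also $1\ge|z_q|\ge1-1/(4N)$, so $|z_q|^N\ge3/4$.

By continuity, choose $\lambda$ with $N|z_p-z_q|=\beta$. Write $z_p=z_q(1+u)$. Then $y=N|u|$ lies in $[\beta,1/3]$, and

$$|(1+u)^N-1|\ge y-(e^y-1-y)\ge2y/3 .$$

Thus $2D_N(p,q)\ge\beta/2$. □

*Proof of (ii).* We use a hypercube of alternatives, as in Assouad's method (Tsybakov; 2009). Let $g(u)=\omega(u)/u=\min\{1,(mu)^{-1/2}\}$, which is nonincreasing.

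*The alternatives.* Put $t_0=1$, $u_k=S_{t_k}$ and $t_{k+1}=\min\{t:S_t\le u_k/2\}$. Let $\ell$ be the first $k\ge1$ with $u_k\le1/m$, and put $h_k=g(u_k)$ for $1\le k\le\ell$. For $t\ge t_1$, let $k(t)=\max\{k\le\ell:t_k\le t\}$. Since the $u_k$ at least halve at each step,

$$\sum_{k=1}^{k(t)}h_k\le5h_{k(t)},\qquad g(S_t)/\sqrt2\le h_{k(t)}\le g(S_t),\qquad\sum_{k=k(t)+1}^{\ell}h_ku_k\le4\omega(S_t).\tag{12}$$

Let $\eta=\varepsilon/5\le1/10$. For $\sigma\in\{0,1\}^\ell$, define a law $G_\sigma$ by

$$f^\sigma_t=\begin{cases}f_t\big(1+\eta\sum_{k=1}^{k(t)}\sigma_kh_k\big),&t\ge t_1,\\[2pt] f_t\big(1-\frac{\eta}{1-u_1}\sum_{k=1}^\ell\sigma_kh_ku_k\big),&t<t_1 .\end{cases}$$

These masses sum to 1, and the multipliers lie in $[1-2\eta,1+5\eta]$. Hence $\rho(G_\sigma)\le\varepsilon$. For $t\ge t_1$, the tails are

$$S^\sigma_t=S_t+\eta\sum_k\sigma_kh_kS_{\max(t,t_k)} .$$

If $\sigma$ and $\sigma'$ differ only in coordinate $k$, then

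$$H(G_\sigma,G_{\sigma'})^2\le2\eta^2h_k^2\Big(u_k+\frac{u_k^2}{1-u_1}\Big)\le\frac{4\eta^2}m,$$

so $D_m(G_\sigma,G_{\sigma'})\le1/5$.

*Errors in the tails.* Draw $\sigma$ uniformly. Given $\tilde p$, let $\hat\sigma$ minimize $D_N(\tilde p,p^{\hat\sigma})$. Then $D_N(p^{\hat\sigma},p^\sigma)\le2D_N(\tilde p,p^\sigma)$. Put $e_t=S^\sigma_t-S^{\hat\sigma}_t$. For $t\ge t_1$,

$$|e_t|\le9\eta\,\omega(S_t)\le\omega(S_t),\qquad\mathrm E|e_t|\ge\tfrac12\cdot\tfrac45\,\eta h_{k(t)}S_t\ge\tfrac\eta4\,\omega(S_t).\tag{13}$$

The first bound comes from (12). The second is the two-point bound, applied to pairs that differ only in coordinate $k(t)$.

*A test function.* Let $\xi_t=\min\{1,\lambda/\sqrt{S_t}\}$, with $\lambda\in(0,1]$ chosen so that $N\sum_tS_t\xi_t^2=1$. Define

$$Y=N\sum_{t\ge t_1}\xi_t|e_t|,\qquad B=N\sum_{t\ge t_1}\xi_t\,\omega(S_t).$$

By (13), $Y\le B$ and $\mathrm EY\ge\eta B/4$. Therefore $\mathrm E\min\{1,Y\}\ge(\eta/4)\min\{1,B\}$.

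Set $\zeta_t=\xi_t\,\mathrm{sign}(e_t)$ for $t\ge t_1$, set $\zeta_t=0$ for $1<t<t_1$, and set $\zeta_1=-\sum_{t\ge t_1}S^{\hat\sigma}_t\zeta_t$. Then

$$p^{\hat\sigma}(\zeta)=0,\qquad Np^\sigma(\zeta)\ge2Y/(3\mu).$$

By Cauchy–Schwarz, $\zeta_1^2\le9\mu/(4N)$. Both weight sequences are at most $3S_t/\mu$, so $Np^\sigma(\zeta^2)$ and $Np^{\hat\sigma}(\zeta^2)$ are at most 10. Lemma 3, applied to $\zeta/(7\sqrt\mu)$, gives

$$D_N(p^{\hat\sigma},p^\sigma)\ge\frac{\min\{1,Y\}}{42\mu^{3/2}} .$$

*Comparison with $\Delta$.* Let $B_0$ be the sum defining $B$, extended to all $t\ge1$. Since $\xi_tg(S_t)$ is nondecreasing in $t$, we have $B_0\le(1+t_1/u_1)B$.

Let $K=\max\{t:S_t\ge\lambda^2\}$. As $\xi_t=1$ for $t>K$, we have $B_0\ge N\sum_{t>K}\omega(S_t)$. Moreover $g(S_t)\ge\xi_t\min\{1,1/(\lambda\sqrt m)\}$ and $NK\lambda^2\le1$, so

$$B_0\ge\min\{1,1/(\lambda\sqrt m)\}\ge\min\{1,\sqrt{NK/m}\}.$$

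Since $\mu\ge1$, these two bounds give $\Delta(m,N)\le2\min\{1,B_0\}$. Altogether,

$$\mathrm E\,D_N(\tilde p,p^\sigma)\ge\frac{\eta}{672\,\mu^{3/2}(1+t_1/u_1)}\,\Delta(m,N).\qquad\square$$

## C Proof of Theorem 3

All the upper bounds follow from (2), Theorem 2(i) and (4). For the lower bounds, let $\phi_j(x)$ be the probability that the split chain started at $X_1=x$ first has $\delta_t=1$ at $t=j$. The Markov property gives

$$Q_t(\phi_j)=f_{t+j-1}/S_t,\qquad\pi(\phi_j)=p_j .\tag{14}$$

Put $\hat r_j=\hat\pi(\phi_j)$. The laws $\hat r$ and $p$ are the images of $\hat\pi$ and $\pi$ under the same kernel. Hence $D_N(\hat\pi,\pi)\ge D_N(\hat r,p)$ for every $N$. By (14),

$$\hat r_j=\frac{S_j+e_j}{\bar\tau},\qquad e_j=\frac1m\sum_{i=1}^m\psi_j(\tau_i)-S_j,\qquad\psi_j(\tau)=\sum_{t\le\tau}\frac{f_{t+j-1}}{S_t}.$$

*Proof of (i).* Assume that $J=\infty$, so that $\sqrt m\,\Omega_m\to\infty$ by monotone convergence.

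*Step 1: one coordinate.* Fix $j$ and write $a_t=f_{t+j-1}/S_t$. Then $\sum_{t\ge k}a_tS_t=S_{k+j-1}\le S_k$. In particular, $\mathrm E\psi_j=S_j$. Summing over the largest index first, as in the usual energy inequality for compensators, gives

$$\mathrm E\psi_j^k\le k!\sum_{t_1\le\dots\le t_k}a_{t_1}\cdots a_{t_k}S_{t_k}\le k!\,S_j .$$

Keeping only ordered pairs in the second moment gives

$$\mathrm E\psi_j^2\ge v_j:=\sum_{n\ge j}\frac{f_nS_n}{S_{n-j+1}} .$$

Let $\sigma_j^2=\mathrm{Var}\,\psi_j$ and $\beta_j=\sigma_j^2/S_j\le2$. With $z=mS_j$, the variable $Y=me_j$ satisfies $\mathrm EY^2=\beta_jz$ and $\mathrm EY^4\le25z+12z^2$. Hölder's inequality, in the form $\mathrm E|Y|\ge(\mathrm EY^2)^{3/2}(\mathrm EY^4)^{-1/2}$, yields

$$\mathrm E|e_j|\ge\beta_j^{3/2}\,\omega(S_j)/7 .\tag{15}$$

*Step 2: the $\beta_j$ are not small on average.* Recall that $g(u)=\omega(u)/u$ is nonincreasing. For every $t$,

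$$\omega(S_t)\le\sum_{n\ge t}f_ng(S_n)\le\int_0^{S_t}g(u)\,du\le2\omega(S_t).$$

Write $n'=\lceil n/3\rceil$. Summing the first inequality over $t$ gives $\sum_nn'f_ng(S_n)\ge\Omega_m/3$.

Call $n$ *bad* if $S_n\le S_{n'}/144$, and *good* otherwise. Then

$$\sum_{n\text{ bad}}n'f_ng(S_n)\le\sum_t\ \sum_{n:\,S_n\le S_t/144}f_ng(S_n)\le2\sum_t\omega(S_t/144)\le\Omega_m/6 .$$

So the good $n$ contribute at least $\Omega_m/6$.

For each good $n$, there are at least $n'$ integers $j$ with $n'\le j\le n+1-n'$. Each of them satisfies $g(S_j)\ge g(S_n)/12$ and $S_n/S_{n-j+1}\ge1/144$. Therefore

$$\sum_jv_jg(S_j)=\sum_nf_n\sum_{j\le n}\frac{g(S_j)S_n}{S_{n-j+1}}\ge\frac{\Omega_m}{6\cdot12^3}.$$

Since $\sigma_j^2\ge v_j-S_j^2$, we have $\sum_j\beta_j\omega(S_j)\ge\sum_jv_jg(S_j)-\mu/\sqrt m$, and the last term is $o(\Omega_m)$. Apply Jensen's inequality with weights $\omega(S_j)/\Omega_m$ and use (15). We obtain an absolute constant $c_1>0$ such that, for large $m$,

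$$\sum_j\mathrm E|e_j|\ge c_1\Omega_m .\tag{16}$$

*Step 3: the mean error.* Considering the cases $\bar\tau\ge\mu$ and $\bar\tau<\mu$ separately shows that

$$\mu\,(p_j-\hat r_j)_+\ge(-e_j)_+-p_j(\mu-\bar\tau)_+ .$$

Here $\mathrm E(-e_j)_+=\frac12\mathrm E|e_j|$, and $\mathrm E(\mu-\bar\tau)_+\le\Omega_m$ by (7). Choose $j_0$ with $\sum_{j>j_0}p_j\le c_1/4$. The terms $j\le j_0$ contribute only $O(m^{-1/2})=o(\Omega_m)$ to (16). Summing over $j>j_0$ gives

$$\mu\,\mathrm E\|\hat r-p\|\ge(c_1/4-o(1))\,\Omega_m .$$

*Step 4: divergence in probability.* The identity $e_j-S_je_1=\bar\tau[(\hat r_j-p_j)-S_j(\hat r_1-p_1)]$ implies

$$\sum_j|e_j|\le\mu|e_1|+(2+\mu)\,\bar\tau\,\|\hat r-p\| .$$

Both $\sqrt m\,e_1$ and $\bar\tau$ are bounded in probability. It therefore suffices to prove that $\sqrt m\sum_j|e_j|\to\infty$ in probability.

Since $\mathrm E|e_j|\le\sigma_j/\sqrt m$, (16) forces $\Sigma_K:=\sum_{j\le K}\sigma_j\to\infty$. Fix $y>0$ and a large $K$. If $\sqrt m\sum_j|e_j|\le y$, then the indices $j\le K$ with $\sqrt m|e_j|\le2y\sigma_j/\Sigma_K$ account for at least half of $\Sigma_K$. Markov's inequality and the univariate central limit theorem give

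$$\limsup_m\Pr\Big[\sqrt m\sum_j|e_j|\le y\Big]\le2\,[2\Phi(2y/\Sigma_K)-1].$$

Let $K\to\infty$. □

*Proof of (ii).* Put $d=\inf_tS_{2t}/S_t$ and fix $\eta\in(0,1)$. Let $n=\max\{t:S_t\ge\eta/m\}$. By a union bound and Markov's inequality, with probability at least $1-2\eta$ we have

$$M\le n\qquad\text{and}\qquad\sum_{t\le n}\hat S_t/S_t\le n/\eta .$$

Fix $i$ with $2^i\ge4\mu/(d\eta)$, and put $k=2^in$ and $R=\sum_{j>k}p_j$. Then $R\ge kS_{2k}/\mu\ge dkS_k/\mu$. On the event above,

$$\sum_{j>k}\hat r_j=\frac1{\bar\tau}\sum_{t\le n}\frac{\hat S_t}{S_t}S_{t+k}\le\frac{nS_k}\eta\le\frac R4,$$

and so $H(\hat r,p)^2\ge R/4$.

It remains to bound $R$ below. For $t\ge1$ we have $k+t\le2^{i+1}(n+t-1)$, whence $\mu R\ge d^{i+1}\sum_{t\ge n}S_t$. Also,

$$\sum_{t\ge n}S_t\ge nS_{2n}\ge\frac{d\eta n}m,\qquad\frac{\mathrm EM}m\le\frac nm+\sum_{t>n}S_t .$$

Thus $R\ge c\,\mathrm EM/m$, with $c>0$ free of $m$. If $N\,\mathrm EM/m\to\infty$, then (5) shows that $D_N(\hat r,p)\to1$ on events of probability at least $1-2\eta$. Let $\eta\to0$. □

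## D Proof of Proposition 1

By (14), $\pi(s)=p_1=1/\mu$, so $d\nu/d\pi=\mu s$. The kernel $P_0(x,dy)=P(x,dy)-s(x)\nu(dy)$ is therefore self-adjoint on $L^2(\pi)$. We have $S_tQ_t=\nu P_0^{t-1}$ and $\phi_t=P_0^{t-1}s$. Hence $p_tQ_t$ has density $\phi_t$ with respect to $\pi$. It follows that $\sum_t\phi_t=1$ almost everywhere and, by (14), that $\pi(\phi_k\phi_t)=f_{k+t-1}/\mu$.

The density of $\hat\pi$ is proportional to $h=\sum_t(\hat S_t/S_t)\phi_t$. By (6), $H(\hat\pi,\pi)^2\le4\pi((h-1)^2)$. For $k\le t$, the covariance of $\hat S_k/S_k$ and $\hat S_t/S_t$ is at most $1/(mS_k)$. So

$$\mathrm E\,H(\hat\pi,\pi)^2\le\frac8{m\mu}\sum_k\sum_{t\ge k}\frac{f_{k+t-1}}{S_k}=\frac8{m\mu}\sum_k\frac{S_{2k-1}}{S_k}.$$

Now apply (5). □

## E Proof of Proposition 2

Put $\beta=1/(\theta-1)$. Then $w\ge1/\theta$, and $\pi(w>y)=(\theta y)^{-\beta}$ for $y\ge1/\theta$. Let $\alpha(x)$ be the probability of moving from $x$. With $c=Z\min\{a,1/\theta\}<1$,

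$$c/w\le s\le\alpha\le1/w .$$

Since $\nu$ is continuous, regenerations occur only at moves. From any state, the next move is a regeneration with probability $s/\alpha\ge c$. Its destination has density at most $\pi(y)/(w(x)\alpha(x))\le\pi(y)/c$.

Start the chain from $\pi$ and let $T$ be the first $t$ with $\delta_t=1$. By (14), $T$ has law $p$. For a lower bound,

$$\Pr(T>t)\ge\pi\big((1-\alpha)^t\big)\ge\tfrac12\,\pi(w>2t)\asymp t^{-\beta}.$$

For an upper bound, let $W_i$ be the holding time at the $i$th state visited. Let $E_i$ be the event that none of the first $i-1$ moves is a regeneration. Then $T=\sum_iW_iI(E_i)$. Since $\pi((1-\alpha)^k)\le\pi(e^{-ck/w})=O(k^{-\beta})$, the two properties of moves give

$$\Pr(W_i>y,\ E_i)\le C(1-c)^iy^{-\beta}\qquad(y>0).$$

Consequently,

$$\Pr(T>t)\le\sum_i\Pr\big(W_i>t/(2i^2),\ E_i\big)=O(t^{-\beta}).$$

We have shown that $\sum_{j>t}S_j\asymp t^{-\beta}$. Monotonicity gives $tS_{2t}\le\sum_{j>t}S_j$. It also gives $ktS_t\ge\sum_{t<j\le kt}S_j$, which is of order $t^{-\beta}$ for a large fixed $k$. Hence $S_t\asymp t^{-\beta-1}=t^{-\theta/(\theta-1)}$. □
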